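\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_*}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newenvironment{pf}{\noindent\textsc{Proof.}}{\hfill$\Box$\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{Detection of separable signals in multidimensional inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study signal detection in a $d$-dimensional inverse problem when the signal is a product of functions of one variable. We find the minimax separation rates over Sobolev and tensor product ellipsoids for mildly ill-posed operators. In contrast with the unrestricted problem, errorless detection over Sobolev ellipsoids becomes possible at a finite multiple of the rate. We compute this multiple for $d=2$, and for $d\geq 3$ whenever the second and third smallest smoothness indices differ. For $d=2$ we also obtain the exact limiting minimax power over general anisotropic balls.
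\end{abstract}

\section{Introduction}

Let $f$ be an unknown function of $d\geq2$ variables, and suppose that we observe
\begin{equation}\label{model}
Y=Kf+\epsilon\xi ,
\end{equation}
where $K$ is a known linear operator, $\xi$ is a Gaussian white noise and $\epsilon\to0$. The detection problem is to test
$$H_0: f=0\quad\mbox{against}\quad H_1: f\in\Theta,\ \|f\|\geq r_\epsilon ,$$
where $\Theta$ is a smoothness class. Its study goes back to \cite{Ingster} for the rates and to \cite{Ermakov} for the exact constants. One-dimensional inverse problems are treated in \cite{ISS} and \cite{LLM}.

Ingster, Laurent and Marteau \cite{ILM} solved the $d$-dimensional problem for operators whose singular values are products of $d$ one-dimensional sequences. For a Sobolev ellipsoid with smoothness indices $s_1\leq\dots\leq s_d$, and degrees of ill-posedness $t_1,\dots,t_d$, their rate is
\begin{equation}\label{oldrate}
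\epsilon^{4/(4+\nu_0)},\qquad \nu_0=\sum_{j=1}^d\frac{4t_j}{s_j}+\sum_{j=1}^d\frac1{s_j}.
\end{equation}
At every finite multiple of this rate, the minimax type II error has a positive limit. For tensor product ellipsoids with a dominant direction, they found the rate of the worst one-dimensional problem.

The operators of \cite{ILM} are tensor products, and so are most of its function spaces. We ask what happens when \emph{the signal} is a tensor product as well:
$$f(x_1,\dots,x_d)=f_1(x_1)\cdots f_d(x_d).$$
We call such signals separable. They are described by $d$ functions of one variable, so one might again expect the worst one-dimensional rate. Over Sobolev ellipsoids, however, exactly two directions count. The rate is
\begin{equation}\label{newrate}
\epsilon^{4/(4+\nu)},\qquad \nu=\sum_{j=1}^d\frac{4t_j}{s_j}+\frac1{s_1}+\frac1{s_2}.
\end{equation}
The behavior of the error also changes. For $d=2$ the rates (\ref{oldrate}) and (\ref{newrate}) agree, but the type II error now tends to $0$ from an explicit multiple of the rate onwards. For $d\geq3$ and $s_2<s_3$, it jumps from its trivial value to $0$ at an explicit multiple of the rate. When $s_2=s_3$ we obtain the rate, and we show that the formula for the constant fails if the $t_j$ are positive. We do not determine the constant in that case.

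Additive structure has been studied in nonparametric detection, see \cite{GI} and \cite{KG}. We know of no corresponding work on product structure. The closest results concern spiked random matrices, whose phase transition was found in \cite{BBP}. Below the transition, the limit of the likelihood ratio is given in \cite{OMH}, \cite{BM} and \cite{EJ}, for uniform or i.i.d.\ priors and matrices with comparable sides. The logarithmic variance in our Theorem \ref{main} has the form found there. We borrow the signed cycles of \cite{BM} and the second moment argument of \cite{Janson}. For heteroscedastic noise, Gaussian priors and comparable sides, \cite{ZM} gives the threshold for estimating the spike; it is a Bayesian counterpart of the threshold in Theorem \ref{main}. Spiked tensors with equal sides are studied in \cite{MR}, \cite{PWB} and \cite{JLM}.

These results do not cover our problem. The factors $f_j$ are deterministic and may be concentrated on a few frequencies, the frequencies carry unequal weights, and the effective dimensions are different powers of $\epsilon$. Moreover, for $d\geq3$ we need a matrix test that works down to the transition with an exponentially small level. We build one from long weighted cycles and reverse hypercontractivity.

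Section \ref{s:method} sets out the model and states the general two-dimensional theorem. Section \ref{s:rates} gives the rates and constants in every dimension. Section \ref{s:proofs} contains the proofs.

\section{A general methodology for separable signals}\label{s:method}

\subsection{Product operators and separable signals}

We assume that $K=K_1\otimes\dots\otimes K_d$, where $K_j$ acts on the $j$th variable and has a bounded sequence of positive singular values $b_j=(b_{j,n})_{n\geq1}$. Examples are periodic convolution with a product kernel, integration in each variable, and the identity. In the product singular bases, (\ref{model}) becomes
\begin{equation}\label{seq}
y_l=b_l\theta_l+\epsilon\xi_l,\qquad b_l=\prod_{j=1}^d b_{j,l_j},\qquad l\in\N^d,
\end{equation}
with independent standard Gaussian $\xi_l$. The signal is separable if and only if
$$\theta=\rho\,g_1\otimes\dots\otimes g_d,\quad\mbox{that is,}\quad \theta_l=\rho\prod_{j=1}^d g_{j,l_j},$$
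where $\rho=\|\theta\|$ and the $g_j$ are unit vectors of $\ell^2$. For a class $\Theta$ we set
$$\Theta^\otimes(r)=\{\theta\in\Theta:\ \theta\mbox{ separable},\ \|\theta\|\geq r\}.$$

We use two kinds of classes. The first are the ellipsoids of \cite{ILM},
$$\Theta_a=\Big\{\theta:\ \sum_l a_l^2\theta_l^2\leq1\Big\}.$$
The second are the anisotropic balls
$$\B_v=\Big\{\theta:\ \sum_l a_{j,l_j}^2\theta_l^2\leq v_j\ \mbox{ for } j=1,\dots,d\Big\},$$
where each sequence $(a_{j,n})_{n\geq1}$ is positive and increases to infinity. The Sobolev ellipsoid, for which $a_l^2=\sum_j a_{j,l_j}^2$, is the union of the $\B_v$ over the simplex $\{v_j\geq0,\ \sum_j v_j=1\}$.

\subsection{Minimax separation rates}

Tests may be randomized, and limits are taken as $\epsilon\to0$ unless stated otherwise. For $\alpha\in(0,1)$, the minimax type II error against a set $\mathcal F$ is
$$\beta_\epsilon(\mathcal F,\alpha)=\inf_{\psi:\,\E_0\psi\leq\alpha}\ \sup_{\theta\in\mathcal F}\E_\theta(1-\psi)\ \leq\ 1-\alpha .$$
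We call $r_\epsilon^\star$ a minimax separation rate for the separable signals of $\Theta$ if $\beta_\epsilon(\Theta^\otimes(r_\epsilon),\alpha)$ tends to $1-\alpha$ when $r_\epsilon/r_\epsilon^\star\to0$, and to $0$ when $r_\epsilon/r_\epsilon^\star\to\infty$. We write $\Phi$ for the standard Gaussian distribution function and $H^{(\alpha)}=\Phi^{-1}(1-\alpha)$.

\subsection{Main result}

For each direction $j$ and large $M$, consider the extremal problem
\begin{equation}\label{extremal}
U_j(M)=\min\Big\{\sum_n b_{j,n}^4g_n^4:\ \|g\|=1,\ \sum_n a_{j,n}^2g_n^2\leq M\Big\}.
\end{equation}
Its nonnegative solution $\tilde g_j$ has finite support (see Section \ref{s:pmain}). It defines a filter of unit Euclidean norm,
$$w_{j,n}=b_{j,n}^2\,\tilde g_{j,n}^2/\sqrt{U_j(M)} .$$
Now let $d=2$, fix $v_1,v_2>0$, and take $M=v_j/r_\epsilon^2$ in direction $j$. Restricting the extremal problem of \cite{ILM} to separable signals gives
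$$u_\epsilon^2:=\frac1{2\epsilon^4}\inf_{\theta\in\B_v^\otimes(r_\epsilon)}\sum_l b_l^4\theta_l^4=\frac{r_\epsilon^4}{2\epsilon^4}\,U_1(v_1/r_\epsilon^2)\,U_2(v_2/r_\epsilon^2).$$

\begin{theo}\label{main}
Let $d=2$ and $r_\epsilon\to0$, and assume that $\omega:=\max_{j,n}w_{j,n}\to0$.
\begin{enumerate}
\item If $u_\epsilon\to u$ and $2u^2<1$, then
$$\beta_\epsilon(\B_v^\otimes(r_\epsilon),\alpha)\to\Phi\Big(H^{(\alpha)}-\sqrt{-\tfrac12\ln(1-2u^2)}\Big).$$
\item If $\liminf 2u_\epsilon^2\geq1$, then $\beta_\epsilon(\B_v^\otimes(r_\epsilon),\alpha)\to0$.
\item If $\liminf 2u_\epsilon^2>1$, then $\beta_\epsilon(\B_v^\otimes(r_\epsilon),e^{-L_\epsilon})\to0$ for every $L_\epsilon\to\infty$ such that $L_\epsilon\omega^2\to0$.
\end{enumerate}
\end{theo}

For unrestricted signals the limit has the form $\Phi(H^{(\alpha)}-u)$, and it is attained by a weighted $\chi^2$ statistic. With $X=y/\epsilon$, the analogous statistic here is
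$$S_1=\frac12\sum_{i,j}w_{1,i}w_{2,j}(X_{ij}^2-1).$$
Our tests also use, for $k\geq2$,
\begin{equation}\label{Sk}
S_k=\frac1{2k}\sum\ \prod_{m=1}^k w_{1,i_m}w_{2,j_m}X_{i_mj_m}X_{i_{m+1}j_m},
\end{equation}
where the sum runs over distinct $i_1,\dots,i_k$ and distinct $j_1,\dots,j_k$, and $i_{k+1}=i_1$. For a separable signal the unknown signs cancel in the mean of each product. The statistic $S_k$ accounts for the $k$th term of
$$-\tfrac12\ln(1-2u^2)=u^2+\sum_{k\geq2}\frac{(2u^2)^k}{2k},$$
and detection becomes errorless when this series diverges. Item 3 is what allows us to pass to higher dimensions.

\section{Separation rates}\label{s:rates}

In this section the problem is mildly ill-posed: $b_{j,n}=n^{-t_j}$ with $t_j\geq0$. For smoothness indices $s_j>0$ we put
$$c_j=(1+4t_j)/s_j,\qquad \bar c=\max_j c_j,\qquad \bar t=\sum_j t_j .$$
Table \ref{tab} compares our rates with those of \cite{ILM}.

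\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
 & \textbf{All signals} & \textbf{Separable signals}\\
\hline
$a_l^2=\sum_j l_j^{2s_j}$ & $\epsilon^{4/(4+\nu_0)}$ & $\epsilon^{4/(4+\nu)}$\\
$a_l^2=\prod_j l_j^{2s_j}$ & $\epsilon^{4/(4+\bar c)}$ & $\epsilon^{4/(4+\bar c)}$\\
$a_l^2=\prod_j e^{2s_jl_j}$ & $\epsilon(\ln\epsilon^{-1})^{\bar t+d/4}$ & $\epsilon(\ln\epsilon^{-1})^{\bar t+1/2}$\\
\hline
\end{tabular}
\end{center}
\caption{\textit{Minimax separation rates, with $\nu_0$ and $\nu$ as in (\ref{oldrate}) and (\ref{newrate}). The rates for all signals come from \cite{ILM}, where the $c_j$ are distinct in the second row and the $s_j$ are equal in the third. The last column needs neither restriction.}}
\label{tab}
\end{table}

\subsection{Sobolev spaces}

Let $a_l^2=\sum_j l_j^{2s_j}$, with the directions ordered so that $s_1\leq\dots\leq s_d$. Put
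$$\nu_1=c_1,\qquad \nu_2=c_2,\qquad \nu_j=4t_j/s_j\quad(j\geq3),$$
so that $\nu=\sum_j\nu_j$. Define
$$C_j=\frac{2(1+4t_j)(c_j+2)}{c_j+4}\Big(\frac{c_j}{c_j+4}\Big)^{c_j/2},\qquad
C_\star=C_1C_2\prod_{j:\,\nu_j>0}\Big(\frac{\nu}{\nu_j}\Big)^{\nu_j/2},$$
and
$$r_\epsilon^\star=\big(\epsilon^4/C_\star\big)^{1/(4+\nu)} .$$

\begin{theo}\label{sobolev}
Write $\beta_\epsilon=\beta_\epsilon(\Theta_a^\otimes(r_\epsilon),\alpha)$.
\begin{enumerate}
\item For every $d\geq2$, $r_\epsilon^\star$ is a minimax separation rate for the separable signals of $\Theta_a$.
\item For $d=2$, $\beta_\epsilon\to0$ if and only if $\liminf r_\epsilon/r_\epsilon^\star\geq1$.
\item Let $d\geq3$.
\begin{enumerate}
\item If $\limsup r_\epsilon/r_\epsilon^\star<1$, then $\beta_\epsilon\to1-\alpha$.
\item If $s_2<s_3$ and $\liminf r_\epsilon/r_\epsilon^\star>1$, then $\beta_\epsilon\to0$.
\item If $s_2=s_3$ and $t_3,\dots,t_d>0$, there is $z>1$ such that $\beta_\epsilon\to1-\alpha$ for $r_\epsilon=zr_\epsilon^\star$.
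\end{enumerate}
\end{enumerate}
\end{theo}
The proof is in Section \ref{s:psobolev}.

For $d=2$ the rate is unchanged, but the gain in power is large. At the radius $r_\epsilon^\star$, the squared extremal value of \cite{ILM} is at most $1/2+o(1)$. By Theorem 1 and Proposition 5 of that paper, the limiting minimax power against the whole ellipsoid at level $0.05$ is then at most $\Phi(2^{-1/2}-H^{(0.05)})<0.18$. Against separable signals it is $1$. As an example of the constant, $s_1=s_2=1$ and $t_1=t_2=0$ give $r_\epsilon^\star=(125\epsilon^4/72)^{1/6}$.

When all $s_j=s$ and all $t_j=t$, the rate is $\epsilon^{4s/(4s+4dt+2)}$ instead of $\epsilon^{4s/(4s+4dt+d)}$. Each direction still contributes its ill-posedness, but the remaining effect of the dimension stops at $d=2$. In the direct case the rate is $\epsilon^{2s/(2s+1)}$ for every $d\geq2$, which is the usual rate of \emph{estimation} in dimension one.

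For $d\geq3$ our tests search over exponentially many vectors, and we make no claim about computational efficiency.

\subsection{Tensor product spaces}

\subsubsection{Ordinary smooth functions}

\begin{prop}\label{tensor1}
If $a_l^2=\prod_j l_j^{2s_j}$, then $\epsilon^{4/(4+\bar c)}$ is a minimax separation rate for the separable signals of $\Theta_a$.
\end{prop}

Here ties between the $c_j$ cost nothing. This is false for unrestricted signals: when all $t_j=0$ and all $s_j=s$, their rate is $(\epsilon^4\ln^{d-1}\epsilon^{-1})^{s/(4s+1)}$, see \cite{IS}. Thus the principle of the worst direction found in \cite{ILM} has no exceptions for separable signals. The proof is in Section \ref{s:pt1}.

\subsubsection{Supersmooth functions}

\begin{prop}\label{tensor2}
If $a_l^2=\prod_j e^{2s_jl_j}$, then $\epsilon(\ln\epsilon^{-1})^{\bar t+1/2}$ is a minimax separation rate for the separable signals of $\Theta_a$.
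\end{prop}

The proof is in Section \ref{s:pt2}. The rates of Proposition \ref{tensor2} and of item 1 of Theorem \ref{sobolev} remain valid for the elements of $\Theta_a$ that are sums of at most $m$ separable signals, with $m$ fixed. Indeed, the upper bounds use separability only through Lemma \ref{box}, which covers such sums.

\section{Proofs}\label{s:proofs}

We write $r=r_\epsilon$ throughout.

\subsection{A second moment bound}

Let $\theta=\rho\,g_1\otimes\dots\otimes g_d$, where the $g_j$ have finite support. Put $x_{j,n}=b_{j,n}g_{j,n}$ and
\begin{equation}\label{kappa}
\kappa=\epsilon^{-4}\rho^4\,\|x_1\|_4^4\,\|x_2\|_4^4\prod_{j\geq3}\|x_j\|^4 .
\end{equation}
Let $\Pi$ be the prior obtained by multiplying the $g_{j,n}$ by independent uniform signs $\varsigma_{j,n}$, and let $\Lambda=d\PP_\Pi/d\PP_0$. All our alternatives $\mathcal F$ are invariant under these sign changes. Hence, if $\theta\in\mathcal F$, the standard bound (see \cite{Baraud}) gives
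\begin{equation}\label{lower}
\beta_\epsilon(\mathcal F,\alpha)\geq1-\alpha-\tfrac12(\E_0\Lambda^2-1)^{1/2}.
\end{equation}
Define independent variables
$$Z_j=\frac{\sum_n\varsigma_{j,n}x_{j,n}^2}{\|x_j\|_4^2}\quad(j=1,2),\qquad W_j=\frac{\sum_n\varsigma_{j,n}x_{j,n}^2}{\|x_j\|^2}\quad(j\geq3),$$
and let $W=\prod_{j\geq3}W_j$, with $W=1$ if $d=2$. Note that $|W_j|\leq1$.

\begin{lemma}\label{second}
We have $\E_0\Lambda^2\leq\E\exp(\kappa W^2Z_2^2/2)$, and $\E\exp(\lambda Z_2^2/2)\leq(1-\lambda)^{-1/2}$ for $0\leq\lambda<1$. In particular, if $\kappa<1$,
$$\E_0\Lambda^2\leq\E(1-\kappa W^2)^{-1/2}\leq(1-\kappa)^{-1/2}.$$
\end{lemma}
\begin{pf}
For independent $\theta',\theta''$ drawn from $\Pi$,
$$\E_0\Lambda^2=\E\exp\Big(\epsilon^{-2}\sum_l b_l^2\theta'_l\theta''_l\Big)=\E\exp(\sqrt\kappa\,Z_1Z_2W).$$
The first claim follows from $\E e^{hZ_j}\leq e^{h^2/2}$. With an independent standard Gaussian $Z$, the same inequality gives $\E e^{\lambda Z_2^2/2}=\E e^{\sqrt\lambda ZZ_2}\leq\E e^{\lambda Z^2/2}=(1-\lambda)^{-1/2}$.
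\end{pf}

\subsection{Tests for a matrix of rank one}

In this section $X=\mu+\xi$ is a matrix whose rows and columns are indexed by disjoint finite sets $I_1$ and $I_2$. The entries of $\xi$ are independent standard Gaussian variables. We are given positive weights $(w_i)_{i\in I_1\cup I_2}$ with $\sum_{I_1}w_i^2=\sum_{I_2}w_i^2=1$, and we set
$$\omega=\max_i w_i,\qquad \gamma(\mu)=\sum_{i\in I_1,\,j\in I_2}w_iw_j\mu_{ij}^2 .$$
All these objects may depend on $\epsilon$. A matrix of rank one can be written $\mu_{ij}=\sqrt{\gamma(\mu)}\,x_ix_j$, in such a way that $\pi_i=w_ix_i^2$ sums to $1$ on each of $I_1$ and $I_2$. Its concentration is measured by
$$\Delta(\mu)=\sum_{i\in I_1\cup I_2}\pi_i^2 .$$

For $k\geq2$, (\ref{Sk}) reads $S_k(X)=\sum_c w(c)X_c$. Here $c$ runs over the cycles of length $2k$ of the complete bipartite graph on $I_1\cup I_2$, $w(c)$ is the product of the weights of the vertices of $c$, and $X_c$ is the product of the entries on its edges. Each cycle has $2k$ parametrizations $(i_1,j_1,\dots,i_k,j_k)$. For $k=1$ the same formula holds if $c$ runs over the single edges $e$ and $X_c=(X_e^2-1)/2$.

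\begin{lemma}\label{cycles}
(i) We have $\E S_k(\xi)=0$ and $\E S_k(\xi)^2\leq1/(2k)$. If $\omega\to0$ and $n$ is fixed, then $S_1(\xi),\dots,S_n(\xi)$ converge jointly to independent $\mathcal N(0,1/(2k))$ variables.

(ii) Let $\mu$ have rank one, $\gamma=\gamma(\mu)$ and $\Delta=\Delta(\mu)$. For every $k\geq1$ there is an orthogonal decomposition $S_k(\mu+\xi)=m_k+R_k+S_k(\xi)$, where $m_k$ is deterministic and
\begin{align}
&\frac{\gamma^k}{2k}\big(1-\sqrt{k\Delta}\big)_+^{2k}\leq m_k\leq\frac{\gamma^k}{2k},\label{mean}\\
&\E R_k^2\leq\frac{\gamma^{2k}}{4k^2}\Big[\exp\Big(4k^2\omega^2\sum_{q=1}^{2k-1}\gamma^{-q}\Big)-1\Big].\label{rem}
\end{align}
\end{lemma}
\begin{pf}
(i) The $\xi_c$ are centered and orthogonal. So $2k\,\E S_k(\xi)^2$ is the probability that $k$ rows and $k$ columns, drawn independently with probabilities $w_i^2$, are all distinct. For fixed $k$ it tends to $1$ as $\omega\to0$.

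Expand a mixed moment as a sum over tuples of cycles $(c_1,\dots,c_m)$. A term vanishes unless each edge of each cycle also belongs to another one. Group the remaining tuples by isomorphism type; there are finitely many types. If the vertex $i$ of a type lies on $n_i\geq2$ cycles, summing over the labels of the vertices shows that the type contributes $O(\prod_i\omega^{n_i-2})$. Only the types with all $n_i=2$ survive in the limit.

In such a type, two cycles that share a vertex must share their edges at this vertex. By connectedness they coincide. The cycles are therefore matched in identical pairs, and different pairs are vertex-disjoint. In the resulting sum of products of variances, dropping the disjointness condition adds $O(\omega^2)$. The moments thus converge to those given by Wick's formula.

(ii) We have $m_k=\gamma^kD/(2k)$, where $D$ is the probability that $k$ rows and $k$ columns drawn independently with probabilities $\pi_i$ are all distinct. By the Cauchy--Schwarz inequality, any $k$ vertices have $\pi$-mass at most $\sqrt{k\Delta}$. This gives (\ref{mean}).

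For $k=1$ we have $R_1=\sum w_iw_j\mu_{ij}\xi_{ij}$, so $\E R_1^2\leq\omega^2\gamma$, which implies (\ref{rem}). For $k\geq2$, expanding the products gives
$$R_k=\sum_F A_F\prod_{e\in F}\xi_e,\qquad A_F=\sum_{c\supset F}w(c)\prod_{e\in c\setminus F}\mu_e ,$$
where $F$ runs over the edge sets that are nonempty proper subsets of some cycle of length $2k$. Such a set consists of $m\geq1$ vertex-disjoint paths. A vertex of $c$ meets $0$, $1$ or $2$ edges of $c\setminus F$, according as it is interior to $F$, an endpoint of $F$, or outside $F$. Hence
$$|A_F|=\gamma^{k-|F|/2}\prod_{i\ \mathrm{interior}}w_i\prod_{i\ \mathrm{endpoint}}w_i|x_i|\ \sum_{c\supset F}\ \prod_{i\in c\ \mathrm{outside}\ F}\pi_i .$$
The last sum is at most $(2k)^{m-1}$. Indeed, each path can be placed in a parametrized cycle in at most $2k$ ways, the sum over the label of each remaining position is at most $1$, and each cycle has $2k$ parametrizations.

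On each side of the graph, $\sum w_i^2=1$ and $\sum w_i^2x_i^2\leq\omega$. So the sum of $\prod_{\mathrm{interior}}w_i^2\prod_{\mathrm{endpoint}}w_i^2x_i^2$ over all paths with $q$ edges is at most $\omega^2$: an oriented path can start on either side, and each path has two orientations. Since the $m$ paths of $F$ are unordered,
$$\E R_k^2=\sum_FA_F^2\leq\gamma^{2k}\sum_{m\geq1}\frac{(2k)^{2m-2}}{m!}\Big(\omega^2\sum_{q=1}^{2k-1}\gamma^{-q}\Big)^m ,$$
which is (\ref{rem}).
\end{pf}

The lower bound in (\ref{mean}) is useless for a concentrated signal. The next lemma spreads any signal at a negligible cost.

\begin{lemma}\label{spread}
Let $k=k_\epsilon\geq1$ satisfy $k\omega^2\to0$. There are a number $\lambda=1+o(1)$, larger index sets carrying unit-norm weights bounded by $\omega$, and a randomized map $X\mapsto X'$, all depending only on $w$ and $k$, with the following properties. We have $X'=\mu'+\xi'$, where $\xi'$ is standard Gaussian and independent of $\mu'$. If $\mu=0$, then $\mu'=0$. If $\mu$ has rank one, so has $\mu'$; moreover, for the new weights, $\gamma(\mu')$ is deterministic and
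$$\gamma(\mu')\geq\gamma(\mu)/\lambda,\qquad \E\,k\Delta(\mu')\leq6\sqrt k\,\omega .$$
\end{lemma}
\begin{pf}
Let $m=\lceil\sqrt k/\omega\rceil$ and $\eta=\omega\sqrt m$, so that $\eta\to0$. Divide the rows into the groups
$$\{i:\ \omega e^{-\eta(n+1)}<w_i\leq\omega e^{-\eta n}\},\qquad n\geq0.$$
Add $m$ new rows to each nonempty group, and give all rows of the enlarged group the weight $\omega e^{-\eta n}$. The sum of the squared weights now lies between $1$ and
$$\lambda:=e^{2\eta}+\frac{\eta^2}{1-e^{-2\eta}}=1+o(1).$$
Normalize these weights, and treat the columns in the same way. Fill the new entries with independent standard Gaussian variables. Finally, apply independent Haar orthogonal matrices to each group of rows and to each group of columns.

Conditionally on these matrices, the noise is still standard Gaussian. They preserve the rank, and they preserve $\gamma$ because the weights are constant on each group. No weight was decreased before normalization, so $\gamma(\mu')\geq\gamma(\mu)/\lambda$. A uniform unit vector $h\in\R^N$ satisfies $\E\|h\|_4^4=3/(N+2)$. A group of total $\pi$-mass $P$ therefore contributes at most $3P^2/m$ to $\E\Delta(\mu')$, and $\E\Delta(\mu')\leq6/m$.
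\end{pf}

For $0<\gamma<1$ put
$$\sigma_n^2(\gamma)=\sum_{k=1}^n\frac{\gamma^{2k}}{2k},\qquad \sigma^2(\gamma)=\lim_{n\to\infty}\sigma_n^2(\gamma)=-\tfrac12\ln(1-\gamma^2).$$

\begin{lemma}\label{matrix}
Let $\omega\to0$ and fix $\gamma_0>0$. Consider testing $\mu=0$ against the set of all matrices of rank one with $\gamma(\mu)\geq\gamma_0$.

(a) If $\gamma_0<1$, the minimax type II error at level $\alpha$ is at most $\Phi(H^{(\alpha)}-\sigma(\gamma_0))+o(1)$.

(b) If $\gamma_0>1$, $L\to\infty$ and $L\omega^2\to0$, the minimax type II error at level $e^{-L}$ tends to $0$.
\end{lemma}
\begin{pf}
All estimates below are uniform over the alternative.

(a) Fix $n$, write $\sigma_n=\sigma_n(\gamma_0)$, and apply Lemma \ref{spread} with $k=n$. Let $T=\sum_{k\leq n}\gamma_0^kS_k$, computed with the new weights. By Lemma \ref{cycles}(i), $T(\xi')$ converges to $\mathcal N(0,\sigma_n^2)$. Under the alternative, $\gamma':=\gamma(\mu')\geq\gamma_0/\lambda$ and $\Delta(\mu')\to0$ in probability. Lemma \ref{cycles}(ii), applied conditionally on $\mu'$, gives
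$$T(X')=T(\xi')+(1+o_P(1))\sum_{k\leq n}\frac{(\gamma_0\gamma')^k}{2k},$$
and the last sum is at least $\sigma_n^2-o(1)$. The test rejecting when $T(X')>\sigma_nH^{(\alpha)}$ thus has level $\alpha+o(1)$ and type II error at most $\Phi(H^{(\alpha)}-\sigma_n)+o(1)$. Multiplying it by a factor $1-o(1)$ brings the level down to $\alpha$. Now let $n\to\infty$.

(b) Choose $\varrho\in(0,1)$ and $\gamma_1$ with $1<\gamma_1<\varrho^2\gamma_0$. Put $k=\lceil2L/\ln\gamma_1\rceil$ and $\tau=\gamma_1^{-k/2}\leq e^{-L}$. Then $k\to\infty$ and $k\omega^2\to0$. Apply Lemma \ref{spread} with this $k$, and define
$$\phi(X)=\PP\big(S_k(X')\geq1/\tau\mid X\big).$$
By Chebyshev's inequality, $\E_0\phi\leq\tau^2$.

We first bound the power of $\phi$ at $\varrho\mu$, where $\mu$ is in the alternative. For small $\epsilon$, the transformed signal has $\gamma'\geq\gamma_1$. With probability at least $1/2$ it also satisfies $k\Delta\leq12\sqrt k\,\omega=o(1)$. Condition on such a signal. By (\ref{mean}),
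$$m_k\geq\frac{\gamma'^{\,k}}{2k}\,e^{-o(k)}\geq2/\tau ,$$
and by (\ref{mean}) and (\ref{rem}),
$$\E S_k(X')^2\leq\frac{\gamma'^{\,2k}}{4k^2}\exp\Big(\frac{4k^2\omega^2}{\gamma_1-1}\Big)+1\leq m_k^2\,e^{o(k)} .$$
The Paley--Zygmund inequality $\PP(S_k\geq m_k/2)\geq m_k^2/(4\E S_k^2)$ now yields
\begin{equation}\label{weakpower}
\E_{\varrho\mu}\phi\geq e^{-o(k)} .
\end{equation}

We next raise the power by smoothing, a device used in \cite{LHV} to prove converse theorems. Let $\zeta$ be an independent copy of $\xi$, and let $\bar\xi=\varrho\xi+\sqrt{1-\varrho^2}\,\zeta$. Borell's reverse hypercontractive inequality (\cite{Borell}; see \cite{MORSS} for the two-function form) states that, in any dimension and for nonnegative functions $f,h$,
$$\E f(\xi)h(\bar\xi)\geq\big(\E f(\xi)^{1-\varrho}\ \E h(\xi)^{1-\varrho}\big)^{1/(1-\varrho)} .$$
If $f,h\leq1$, the right side is at least $(\E f\,\E h)^{1/(1-\varrho)}$. Define
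$$\bar\phi(X)=\E\big[\phi(\varrho X+\sqrt{1-\varrho^2}\,\zeta)\mid X\big],\qquad \psi=\mathbf 1_{\{\bar\phi(X)>\tau\}} .$$
Since $\E_0\bar\phi=\E_0\phi\leq\tau^2$, Markov's inequality gives $\E_0\psi\leq\tau$. Take $f=1-\psi(\mu+\cdot)$ and $h=\phi(\varrho\mu+\cdot)$. Then
$$\tau\geq\E f(\xi)\bar\phi(\mu+\xi)=\E f(\xi)h(\bar\xi)\geq\big(\E_\mu(1-\psi)\ \E_{\varrho\mu}\phi\big)^{1/(1-\varrho)} .$$
With (\ref{weakpower}), we get $\E_\mu(1-\psi)\leq\gamma_1^{-(1-\varrho)k/2}e^{o(k)}\to0$.
\end{pf}

\subsection{Proof of Theorem \ref{main}}\label{s:pmain}

\paragraph{The extremal problem.} We recall the classical solution of (\ref{extremal}), see \cite{Ermakov} and \cite{ISS}, and omit the index $j$. For small $A>0$ let
$$J_1=\sum_n b_n^{-4}(1-Aa_n^2)_+,\qquad J_0=\sum_n b_n^{-4}(1-Aa_n^2)_+^2,$$
and set $\tilde g_n^2=b_n^{-4}(1-Aa_n^2)_+/J_1$. The quantity $\sum a_n^2\tilde g_n^2=(1-J_0/J_1)/A$ is continuous in $A$. As $A\to0$ it tends to infinity, because $J_1\to\infty$ and so each $\tilde g_n\to0$. For large $M$ we can therefore choose $A\leq1/M$ such that it equals $M$.

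Put $w_n=b_n^{-2}(1-Aa_n^2)_+/\sqrt{J_0}$. Every $g$ admissible in (\ref{extremal}) satisfies
$$\sum_n w_nb_n^2g_n^2\geq(1-AM)/\sqrt{J_0}=\sqrt{J_0}/J_1 .$$
By the Cauchy--Schwarz inequality, $\sum b_n^4g_n^4\geq J_0/J_1^2$, with equality exactly when $g^2=\tilde g^2$. Thus $U(M)=J_0/J_1^2$, $w$ is the filter of Section \ref{s:method}, and
\begin{equation}\label{saddle}
\sum_n w_nb_n^2g_n^2\geq\sqrt{U(M)}\qquad\mbox{for every admissible }g.
\end{equation}

\paragraph{Upper bounds.} If $\rho\,g_1\otimes g_2\in\B_v^\otimes(r)$, then $\sum_n a_{j,n}^2g_{j,n}^2\leq v_j/\rho^2\leq v_j/r^2$. Restrict $X=y/\epsilon$ to the supports of the two filters. By (\ref{saddle}), its mean $\mu$ satisfies $\gamma(\mu)\geq\sqrt2\,u_\epsilon$, and it has rank one. Lemma \ref{matrix}(a) with $\gamma_0\uparrow\sqrt2u$ gives the upper bound in item 1 (which is trivial for $u=0$). With $\gamma_0\uparrow1$ it gives item 2. Item 3 follows from Lemma \ref{matrix}(b).

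\paragraph{Lower bound.} Build the prior $\Pi$ from $\theta=r\,\tilde g_1\otimes\tilde g_2$, for which $\kappa=2u_\epsilon^2$. If $u=0$, we conclude by (\ref{lower}) and Lemma \ref{second}. Otherwise put $\gamma=\sqrt2u$, $\sigma=\sigma(\gamma)$ and $\sigma_n=\sigma_n(\gamma)$. Lemma \ref{second} gives $\limsup\E_0\Lambda^2\leq e^{\sigma^2}$.

For every signal in the support of $\Pi$ we have $\gamma(\mu)=\sqrt2u_\epsilon$ and $\pi_i=w_i^2$, so $\Delta(\mu)\leq2\omega^2$. By Lemma \ref{cycles}, $T=\sum_{k\leq n}\gamma^kS_k(X)$ converges to $\mathcal N(0,\sigma_n^2)$ under $\PP_0$ and to $\mathcal N(\sigma_n^2,\sigma_n^2)$ under $\PP_\Pi$. Let $h_B(x)=\min(e^{x-\sigma_n^2/2},B)$. From
$$\E_0(\Lambda-h_B(T))^2=\E_0\Lambda^2-2\E_\Pi h_B(T)+\E_0h_B(T)^2$$
we obtain
$$\limsup_{B\to\infty}\ \limsup_{\epsilon\to0}\ \E_0(\Lambda-h_B(T))^2\leq e^{\sigma^2}-e^{\sigma_n^2}.$$
The right side tends to $0$ as $n\to\infty$. Hence, under $\PP_0$, $\Lambda$ converges in distribution to $e^{\sigma Z-\sigma^2/2}$, where $Z$ is standard Gaussian. For any test $\psi$ of level $\alpha$ and any $B>0$,
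$$\E_\Pi(1-\psi)=\E_0\Lambda(1-\psi)\geq\E_0\min(\Lambda,B)-B\alpha .$$
For $B=\exp(\sigma H^{(\alpha)}-\sigma^2/2)$, the right side tends to $\Phi(H^{(\alpha)}-\sigma)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{sobolev}}\label{s:psobolev}

\paragraph{The one-dimensional constants.} Take $a_n=n^s$, $b_n=n^{-t}$, $c=(1+4t)/s$ and $A=N^{-2s}$ in Section \ref{s:pmain}. As $M\to\infty$ we have $N\to\infty$, and Riemann sums give
$$J_1=\frac{(2+o(1))N^{1+4t}}{sc(c+2)},\qquad J_0=\frac{(8+o(1))N^{1+4t}}{sc(c+2)(c+4)} .$$
So $M=(1+o(1))N^{2s}c/(c+4)$. It follows that
\begin{equation}\label{U}
U_j(M)=(1+o(1))\,C_jM^{-c_j/2},\qquad \max_n w_{j,n}^2=O(M^{-1/(2s_j)}),
\end{equation}
and that the support of $\tilde g_j$ has $O(M^{1/(2s_j)})$ elements.

Let $v_j^\star=\nu_j/\nu$ and $G(v)=\prod_{j:\,\nu_j>0}(v_j^\star/v_j)^{\nu_j/2}$. Suppose that $r/r_\epsilon^\star\to z\in(0,\infty)$ and that $v$ has positive coordinates. With $M_j=v_j/r^2$, (\ref{U}) and the definition of $r_\epsilon^\star$ give
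\begin{equation}\label{limit}
\epsilon^{-4}r^4\,U_1(M_1)U_2(M_2)\prod_{j\geq3}M_j^{-2t_j/s_j}\ \to\ z^{4+\nu}G(v).
\end{equation}

\paragraph{Covering the ellipsoid.} By the weighted arithmetic-geometric mean inequality, $G\geq1$ on the simplex, with equality only at $v^\star$. Fix $\eta\in(0,1)$. For each point of the simplex other than $v^\star$, choose a coordinatewise strictly larger point at which $G>1$. For $v^\star$, choose one at which $G>1-\eta$. By compactness, finitely many of the chosen points dominate the whole simplex. They form a set $V$ such that
\begin{equation}\label{cover}
\Theta_a\subset\bigcup_{v\in V}\B_v ,
\end{equation}
where $G>1-\eta$ on $V$, and $G>1$ on $V$ with at most one exception.

\paragraph{Item 2.} By (\ref{U}) and (\ref{limit}), Theorem \ref{main} applies to $\B_v$, with $2u_\epsilon^2\to z^{4+\nu}G(v)$. Since $\B_{v^\star}\subset\Theta_a$, for $r=zr_\epsilon^\star$ and $z<1$ we get
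\begin{equation}\label{sub}
\liminf\beta_\epsilon\geq\Phi\Big(H^{(\alpha)}-\sqrt{-\tfrac12\ln(1-z^{4+\nu})}\Big)>0 .
\end{equation}
As $\beta_\epsilon$ is nonincreasing in $r$, the condition of item 2 is necessary.

For sufficiency we may assume that $r/r_\epsilon^\star\to1$. Apply Theorem \ref{main} to each ball in (\ref{cover}), at level $\alpha/2$ for the exceptional one and at level $\alpha/(2|V|)$ for the others. Reject if any of these tests rejects. Then
$$\limsup\beta_\epsilon\leq\Phi\Big(H^{(\alpha/2)}-\sqrt{\tfrac12\ln(1/\eta)}\Big),$$
and we let $\eta\to0$.

\paragraph{Item 3(b).} By monotonicity we may take $r=zr_\epsilon^\star$ with $z>1$ fixed. Choose $\eta$ such that $z^{4+\nu}(1-\eta)>1$. By (\ref{cover}), it suffices to find, for each $v\in V$, a test against $\B_v^\otimes(r)$ whose two errors tend to $0$.

Fix a small $\delta>0$. For $j\geq3$ let $N_j=\lfloor(M_j/\delta)^{1/(2s_j)}\rfloor$, and take a $\delta$-net of the unit sphere of $\R^{N_j}$ with at most $(3/\delta)^{N_j}$ points. For each $h=(h_3,\dots,h_d)$ in the product of these nets, form the matrix
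$$X^h_{l_1l_2}=\epsilon^{-1}\sum_{l_3\leq N_3,\dots,l_d\leq N_d}y_l\prod_{j\geq3}h_{j,l_j},$$
indexed by the supports of the filters associated with $M_1$ and $M_2$. Its noise is standard Gaussian, and its mean $\mu^h$ has rank at most one.

Let $\rho\,g_1\otimes\dots\otimes g_d\in\B_v^\otimes(r)$. For $j\geq3$, Markov's inequality gives $P_j:=\sum_{n\leq N_j}g_{j,n}^2\geq1-\delta$. Jensen's inequality for $x\mapsto x^{-t_j/s_j}$ then gives
$$\sum_{n\leq N_j}n^{-2t_j}g_{j,n}^2\geq P_j(M_j/P_j)^{-t_j/s_j}\geq(1-\delta)^{1+t_j/s_j}M_j^{-t_j/s_j}.$$
For every $x\in\R^{N_j}$, some point $h_j$ of the net satisfies $\langle h_j,x\rangle\geq(1-\delta)\|x\|$. Together with (\ref{saddle}), this shows that for some $h$,
$$\gamma(\mu^h)^2\geq\epsilon^{-4}r^4\,U_1(M_1)U_2(M_2)\prod_{j\geq3}(1-\delta)^{6+2t_j/s_j}M_j^{-2t_j/s_j}.$$
By (\ref{limit}), if $\delta$ is small enough, there is a fixed $\gamma_0>1$ such that the right side exceeds $\gamma_0^2$ for all small $\epsilon$.

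There are $\exp(O(r^{-1/s_3}))$ values of $h$, while $\omega^2=O(r^{1/s_2})$ by (\ref{U}). Choose $s'\in(s_2,s_3)$ and $L=r^{-1/s'}$, so that $L\omega^2\to0$. Apply the test of Lemma \ref{matrix}(b) to every $X^h$, and reject if any of them rejects. The level is at most $\exp(O(r^{-1/s_3})-L)\to0$, and the type II error tends to $0$ uniformly.

\paragraph{Item 3(a).} Let $r=zr_\epsilon^\star$ with $z$ fixed. Take $v$ in the simplex with positive coordinates, and a small $\delta>0$. In this paragraph and the next, the constants $B_1,B_2,B_3$ do not depend on $\delta$ or $\epsilon$.

For $j=1,2$ let $g_j$ solve (\ref{extremal}) with $M=M_j$. For $j\geq3$ let $N_j=(1-B_1\delta^2)M_j^{1/(2s_j)}$, and let $g_j$ be the unit vector that is constant on the integers of $[(1-\delta)N_j,(1+\delta)N_j]$ and zero elsewhere. The average of any fixed power of $x$ over $[1-\delta,1+\delta]$ is $1+O(\delta^2)$. So for suitable $B_1$ and $B_2$, for small $\delta$ and then small $\epsilon$, we have $\sum_n n^{2s_j}g_{j,n}^2\leq M_j$ for all $j$. Hence $r\,g_1\otimes\dots\otimes g_d\in\Theta_a^\otimes(r)$, and by (\ref{kappa}) and (\ref{limit}),
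\begin{equation}\label{kappabound}
\kappa\leq z^{4+\nu}G(v)(1+B_2\delta^2).
\end{equation}
Increasing $B_2$ if necessary, the squared coefficients of the Rademacher sum $W_3$ add up to at most $B_2/(\delta N_3)$. In particular, $|W|\leq|W_3|\to0$ in probability.

If $z<1$, choose $v$ close to $v^\star$ and $\delta$ small, so that the right side of (\ref{kappabound}) is less than $1$. Lemma \ref{second} and bounded convergence give $\E_0\Lambda^2\to1$. We conclude by (\ref{lower}).

\paragraph{Item 3(c).} Now $v^\star$ has positive coordinates. Use the same construction with $v=v^\star$ and $z^{4+\nu}=1+\delta^2$. For small $\delta$ we have $\kappa\leq1+B_3\delta^2\leq2$. By Lemma \ref{second} and bounded convergence, the event $\{|W_3|\leq1/2\}$ contributes at most $1+o(1)$ to $\E\exp(\kappa W^2Z_2^2/2)$.

Let $N_2$ be the size of the support of $g_2$, so that $Z_2^2\leq N_2$. Then
$$\kappa Z_2^2\leq(1-\delta^2)Z_2^2+(B_3+1)\delta^2N_2 .$$
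By Hoeffding's inequality and Lemma \ref{second}, the complementary event contributes at most
$$\PP(|W_3|>\tfrac12)\ \E e^{\kappa Z_2^2/2}\leq\frac2\delta\exp\Big(-\frac{\delta N_3}{8B_2}+\frac{(B_3+1)\delta^2N_2}{2}\Big).$$
Since $s_2=s_3$, the ratio $N_2/N_3$ is bounded uniformly for small $\delta$ and $\epsilon$. For a small fixed $\delta$ the last bound therefore tends to $0$, and $\E_0\Lambda^2\to1$ again.

\paragraph{Item 1.} The lower bound follows from item 3(a) if $d\geq3$, and from (\ref{sub}) with $z\to0$ if $d=2$. For the upper bound we use the following lemma, which rests on a standard net argument. For $N\in\N^d$, let $N'\geq N''$ be its two largest coordinates, and write $l\leq N$ for the coordinatewise order.

\begin{lemma}\label{box}
For $N\in\N^d$ and $x\geq1$ there is a test of level $e^{-xN''}$ with the following property. If $\theta$ is a sum of at most $m$ separable signals and
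$$\epsilon^{-2}\prod_j N_j^{-2t_j}\sum_{l\leq N}\theta_l^2\ \geq\ 8(4m)^{d-1}(2d+x)\sqrt{N'N''},$$
then its type II error at $\theta$ is at most $3/x$.
\end{lemma}
\begin{pf}
Relabel the directions so that $N'=N_1$ and $N''=N_2$. For $j\geq2$ take a $\frac12$-net of the unit sphere of $\R^{N_j}$ with at most $5^{N_j}$ points. For $h=(h_2,\dots,h_d)$ in the product of the nets, let $X^h\in\R^{N_1}$ be the contraction of $(y_l/\epsilon)_{l\leq N}$ with $h_2,\dots,h_d$. Reject if
$$\max_h\|X^h\|^2-N_1>4(2d+x)\sqrt{N_1N_2}.$$
By Lemma 1 of \cite{LM}, $\PP(\chi^2_{n}-n>2\sqrt{nq}+2q)\leq e^{-q}$. Taking $q=(2d+x)N_2$ and a union bound shows that the level is at most $e^{-xN_2}$.

Let $\mu=(b_l\theta_l/\epsilon)_{l\leq N}$. In each direction $j\geq2$, its factors span a space of dimension at most $m$. Expanding in orthonormal bases of these spaces, we find unit vectors for which the contraction of $\mu$ has squared norm at least $m^{1-d}\|\mu\|^2$. The maximum norm of a linear map over a $\frac12$-net is at least half its operator norm. We can thus replace these vectors one at a time by points of the nets. This gives $h$ with
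$$\lambda:=\|\E X^h\|^2\geq(4m)^{1-d}\|\mu\|^2\geq8(2d+x)\sqrt{N_1N_2}.$$
The variable $\|X^h\|^2-N_1$ has mean $\lambda$ and variance $2N_1+4\lambda$. By Chebyshev's inequality, the type II error is at most $8N_1/\lambda^2+16/\lambda\leq3/x$.
\end{pf}

Take $N_j=\lceil(2/r^2)^{1/(2s_j)}\rceil$, assuming as we may that $r\leq1$. Outside the box $\{l\leq N\}$ we have $a_l^2\geq2/r^2$. So every $\theta\in\Theta_a$ with $\|\theta\|\geq r$ satisfies $\sum_{l\leq N}\theta_l^2\geq r^2/2$. Also,
$$\sqrt{N'N''}\prod_jN_j^{2t_j}=O(r^{-\nu/2}).$$
If $r/r_\epsilon^\star\to\infty$, the condition of Lemma \ref{box} therefore holds for each fixed $x$ and all small $\epsilon$. Letting $x\to\infty$ gives $\beta_\epsilon\to0$. \hfill$\Box$

\subsection{Proof of Proposition \ref{tensor1}}\label{s:pt1}

For the lower bound, relabel the directions so that $c_1=\bar c$. Let $g_1$ be constant on the integers of $(N/2,N]$ and zero elsewhere, with $N=r^{-1/s_1}$. Let $g_j=(1,0,0,\dots)$ for $j\geq2$. Then $r\,g_1\otimes\dots\otimes g_d\in\Theta_a^\otimes(r)$ and $\kappa=O(\epsilon^{-4}r^{4+\bar c})$. If $r=o(\epsilon^{4/(4+\bar c)})$, then $\kappa\to0$, and we conclude by Lemma \ref{second} and (\ref{lower}).

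For the upper bound, assume $r\leq1$ and put $B=\prod_j2^{1+2s_j}$. Consider the vectors $N$ whose coordinates belong to $\{1,2,4,\dots\}$ and which satisfy $\prod_jN_j^{2s_j}\leq B/r^2$. Let $\mathcal D$ be the set of those that are maximal for the coordinatewise order. Reject if the test of Lemma \ref{box} rejects for some $N\in\mathcal D$. An element of $\mathcal D$ is determined by any $d-1$ of its coordinates, so at most $d(n+1)^{d-1}$ elements have $N''=2^n$. The level is therefore at most
$$\sum_{n\geq0}d(n+1)^{d-1}e^{-x2^n},$$
which is below $\alpha$ for large $x$, whatever the value of $\epsilon$.

Let $\theta=\rho\,g_1\otimes\dots\otimes g_d\in\Theta_a^\otimes(r)$ and $M_j=\sum_n n^{2s_j}g_{j,n}^2\geq1$. Then $\prod_jM_j\leq r^{-2}$. The least power of two whose $2s_j$th power is at least $2M_j$ has $2s_j$th power at most $2^{1+2s_j}M_j$. So some $N\in\mathcal D$ satisfies $N_j^{2s_j}\geq2M_j$ for all $j$. For this $N$, Markov's inequality in each direction gives $\sum_{l\leq N}\theta_l^2\geq2^{-d}r^2$. Moreover,
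$$\sqrt{N'N''}\prod_jN_j^{2t_j}\leq\prod_jN_j^{s_jc_j/2}\leq(B/r^2)^{\bar c/4}.$$
If $\epsilon^{-4}r^{4+\bar c}\to\infty$, Lemma \ref{box} bounds the type II error by $3/x$ for all small $\epsilon$, uniformly in $\theta$. We let $x\to\infty$. \hfill$\Box$

\subsection{Proof of Proposition \ref{tensor2}}\label{s:pt2}

Put $\bar r=\epsilon(\ln\epsilon^{-1})^{\bar t+1/2}$. Suppose first that $r/\bar r\to0$. Let every $g_j$ be constant on the integers of $(N/2,N]$ and zero elsewhere, with $N=(\ln\epsilon^{-1})/(2\sum_js_j)$. On the support of $r\,g_1\otimes\dots\otimes g_d$ we have $a_l^2\leq\epsilon^{-1}$, so this signal belongs to $\Theta_a^\otimes(r)$ for small $\epsilon$. It satisfies $\kappa=O(\epsilon^{-4}r^4N^{-2-4\bar t})\to0$. The lower bound follows from Lemma \ref{second} and (\ref{lower}).

Suppose now that $r/\bar r\to\infty$, and take $N_j=\lceil\ln(2/\epsilon^2)/(2s_j)\rceil$. Outside the box $\{l\leq N\}$ we have $a_l^2\geq2/\epsilon^2\geq2/r^2$ for small $\epsilon$. Hence $\sum_{l\leq N}\theta_l^2\geq r^2/2$ under the alternative. Since $\sqrt{N'N''}\prod_jN_j^{2t_j}=O(\bar r^2/\epsilon^2)$, the condition of Lemma \ref{box} holds for each fixed $x$ and all small $\epsilon$. Letting $x\to\infty$ completes the proof. \hfill$\Box$

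\end{document}
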